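\documentclass{article}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry,amsmath,amsthm,amssymb,mathrsfs,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathscr{X}_\ell}
\newcommand{\F}{\mathcal{F}_\ell}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the optimal rate of strongly convex minimization\\ under spectral decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drori and Taylor proved that the best linear rate of deterministic first-order methods on $L$-smooth, $\mu$-strongly convex functions is exactly $1-\sqrt q$, where $q=\mu/L$. We ask how much of this bound remains, for small $q$, when the $m$-th largest eigenvalue of the Hessian is at most $\ell_m$ at every point. We construct hard functions showing that the exponent $\sqrt q$ stays asymptotically exact even if $\ell_m$ decays like $L\log^4(1/q)/m^2$ down to $2\mu$. Decay like $L/m^2$, in contrast, allows a method that improves the exponent by a constant factor. For bounds that decay no faster than the former, and that become constant at a level at most $L/2$ within a small multiple of $q^{-1/2}$ indices, the two results match in the second term: the optimal rate is $1-\sqrt q-\Theta\big(\sum_m m^{-2}(\mu/\ell_m-\mu/L)\big)$.

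\textbf{Keywords:} oracle complexity, strong convexity, Hessian spectrum, zero-chains.
\end{abstract}

\section{Introduction}

This paper concerns deterministic first-order methods for locating the minimizer $x_*$ of a function $f:\R^d\to\R$ that is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Throughout, $\|\cdot\|$ is the Euclidean norm and
\[
q:=\mu/L,\qquad \kappa:=1/q,\qquad \theta:=\sqrt q .
\]

In high dimension the worst case of this problem is well understood. On quadratics the best rate of convergence to $x_*$ is $(1-\theta)/(1+\theta)\approx 1-2\theta$ \cite{Nem}. The Triple Momentum Method \cite{TMM} attains $1-\theta$ on the whole class. Drori and Taylor \cite{DT} showed that this loss of a factor of two in the exponent is unavoidable, with a lower bound that matches the method of \cite{ITEM} at every horizon. Drori \cite{D26} has since obtained the exact answer for function values.

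The hard function of \cite{DT} has Hessian $LI$ on an open subset of $\R^{N+1}$, where $N$ is the number of oracle calls. Many objectives have only a few directions of large curvature at any one point, and for quadratics this helps a great deal. With eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, about $\min_k(k+\sqrt{\lambda_k/\mu})$ calls suffice, up to logarithms \cite{AL,Liu}. Gains beyond quadratics have been obtained under a Lipschitz Hessian \cite{Liu}, for sums of non-interacting components \cite{BSLS}, and with second-order information \cite{DSJ}. Obozov and Gasnikov \cite{OG} determined the complexity in every dimension up to constants, and found a transition at dimension of order $\sqrt\kappa$. None of these results says what happens to the sharp constant of \cite{DT}. How much curvature does that constant really need?

To state the question, call a sequence $L\ge\ell_1\ge\ell_2\ge\dots\ge\mu$ a \emph{profile}, write $\lambda_m(\cdot)$ for the $m$-th largest eigenvalue, and let
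\[
\F(\R^d):=\{f\in C^2(\R^d):\ \mu\le\lambda_m(\nabla^2f(x))\le\ell_m\ \text{ for all $x\in\R^d$, $m\le d$}\}.
\]
The eigenvectors may vary freely with $x$. A method knows $\mu$, $L$ and the profile, and an oracle call at $x$ returns $f(x)$ and $\nabla f(x)$. With $\mathcal A_N$ the set of deterministic methods that make at most $N$ calls, the \emph{minimax error} is
\[
\X(N):=\sup_d\ \inf_{A\in\mathcal A_N}\ \sup\{\|A(f)-x_*\|:\ f\in\F(\R^d),\ \|x_*\|\le1\}.
\]
Other starting points and radii follow by translation and scaling. Our bounds depend on the profile through
\[
h_m:=\frac{\mu}{\ell_m}-\frac{\mu}{L},\qquad S(M):=\sum_{1\le m\le M}\frac{h_m}{m^2},\qquad S:=S(\infty).
\]

\subsection{Contribution}
All results below assume that $q$ is smaller than an absolute constant. The constants $C_0$ and $c_0$ are absolute, and we make no attempt to optimize them.
\begin{enumerate}
\item We extend the construction of \cite{DT} to $C^\infty$ functions with rapidly decaying Hessian spectrum. If
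\begin{equation}\label{E:A}
\ell_m\ge\max\Big\{2\mu,\ L\min\Big(1,\frac{C_0\log_2^4\kappa}{m^2}\Big)\Big\}\quad\text{for all }m,
\end{equation}
then no method has a rate better than $1-\sqrt q-O(S+q^2)$, and here $S=o(\sqrt q)$ (Theorem~\ref{T:lower}).
\item For every profile we give a method with rate $1-\sqrt q-c_0\min\{\sqrt q,S(c_0\sqrt\kappa)\}$ (Theorem~\ref{T:upper}). In particular, the rate $1-\sqrt q$ is beaten as soon as $\ell_m<L$ for a single $m\le c_0\sqrt\kappa$.
\item The bounds match in the second term when \eqref{E:A} holds and the profile is constant, and at most $L/2$, from some index $M\le c_0\sqrt\kappa/2$ on (Corollary~\ref{C:match}). In this range, the single constraint $\lambda_k\le\ell$ gives the rate $1-\sqrt q-\Theta(\mu/(k\ell))$. The bounds also place the loss of the Drori--Taylor constant at the decay $m^{-2}$, up to a logarithmic factor (Corollary~\ref{C:threshold}).
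\end{enumerate}

\section{Preliminaries}
\subsection{Zero-chains}
Let $e_0,\dots,e_{n-1}$ be the canonical basis of $\R^n$ and $\mathcal E_j:=\mathrm{span}\{e_0,\dots,e_{j-1}\}$. We call $f$ a \emph{zero-chain of length $N$} if $\nabla f(\mathcal E_j)\subset\mathcal E_{j+1}$ for $0\le j<N$. The resisting-oracle reduction \cite{CDHS,DT,D26} respects profiles.

\begin{lemma}\label{L:resist}
If $f\in\F(\R^n)$ is a zero-chain of length $N<n$ with minimizer $x_*\ne0$, then $\X(N)\ge\mathrm{dist}(x_*,\mathcal E_N)/\|x_*\|$.
\end{lemma}
\begin{proof}
Scaling $f$ to $a^{2}f(\cdot/a)$, assume $\|x_*\|=1$. For $U\in\R^{(n+N+1)\times n}$ with orthonormal columns $U_j$, put $f_U(x)=f(U^\top x)+\frac\mu2\|x-UU^\top x\|^2$. This only adds eigenvalues equal to $\mu$, so $f_U\in\F$. When the method makes its query $x_j$, $0\le j<N$, choose $U_j$ orthogonal to $x_0,\dots,x_j$ and to the earlier columns. At the end choose the other columns orthogonal to all queries and to the output. Then $U^\top x_j\in\mathcal E_j$, so the answer at $x_j$ depends only on $U_0,\dots,U_j$, and the choices are consistent. The output $\hat x$ has $U^\top\hat x\in\mathcal E_N$, while the minimizer is $Ux_*$.
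\end{proof}

\subsection{A strengthened Jensen inequality}\label{S:conj}
In this subsection, scale $f\in\F$ so that $\mu(1-q)=1$, and hence $L-\mu=1/q$. As in \cite{THG}, we remove the lower curvature bound, conjugate, and remove the upper one:
\[
\varphi:=f-\tfrac\mu2\|\cdot\|^2,\qquad \Theta:=\varphi^*-\tfrac q2\|\cdot\|^2,\qquad \chi:=\Theta^* .
\]
These functions are closed and convex. For the hard function of \cite{DT}, $\Theta$ is affine on a simplex. A profile rules this out, and the sum $S$ measures by how much.

\begin{lemma}\label{L:jensen}
Let $s_1,\dots,s_M\in\mathrm{dom}\,\Theta$ satisfy $\|\sum x_is_i\|\ge \beta\|x\|$ whenever $\sum x_i=0$, where $\beta>0$. Then
\[
\frac1M\sum_i\Theta(s_i)-\Theta\Big(\frac1M\sum_i s_i\Big)\ge\frac{\beta^2}{512}\,S(M/4).
\]
\end{lemma}
\begin{proof}
For $\epsilon>0$ let $\Theta_\epsilon=(\varphi+\frac\epsilon2\|\cdot\|^2)^*-\|\cdot\|^2/(2(L-\mu+\epsilon))$. This function is convex and $C^2$, and the $m$-th \emph{smallest} eigenvalue of its Hessian is at least
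\[
H_m:=\frac1{\ell_m-\mu+\epsilon}-\frac1{L-\mu+\epsilon}.
\]
As $\epsilon\downarrow0$ we have $\Theta_\epsilon\to\Theta$ pointwise and $\lim H_m\ge q(L-\ell_m)/\ell_m=h_m$. So it suffices to prove the claim for $\Theta_\epsilon$ with $H_m$ in place of $h_m$. Let $M'=\lfloor M/4\rfloor$. We may assume $M'\ge1$ and $H_{M'}>0$.

On the unit simplex put $K(\alpha)=\Theta_\epsilon(\sum\alpha_is_i)-\sum\alpha_i\Theta_\epsilon(s_i)\le0$. For $j\ge1$ let $w_j=4^{1-j}H_{M'}$ and $m_j=\min\{m:H_m\ge w_j\}\le M'$. Starting from the barycenter $\alpha^0$, let $\alpha^j$ maximize
\[
K(\alpha)-\tfrac14\beta^2w_j\|\alpha-\alpha^{j-1}\|^2
\]
over the simplex. Then $\alpha^j$ has at most $m_j$ nonzero entries. Otherwise it lies in the relative interior of a face of dimension at least $m_j$. By the Courant--Fischer theorem, $K$ has second derivative at least $\beta^2w_j$ along some unit direction of that face, which contradicts maximality.

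Put $d_j=\|\alpha^j-\alpha^{j-1}\|$. Comparing $\alpha^j$ with $\alpha^{j-1}$ and summing gives $-K(\alpha^0)\ge\frac14\beta^2\sum_jw_jd_j^2$. Since $\|\alpha^j\|\ge m_j^{-1/2}\ge2\|\alpha^0\|$,
\[
\frac{\sqrt{w_j}}{2\sqrt{m_j}}\le\sqrt{w_j}\sum_{i\le j}d_i=\sum_{i\le j}2^{i-j}\sqrt{w_i}\,d_i ,
\]
and Young's convolution inequality yields $\sum_jw_j/m_j\le16\sum_jw_jd_j^2$. Finally, each $m\le M'$ with $H_m>0$ has an index $j$ with $m\ge m_j$ and $H_m\le4w_j$. Hence $\sum_{m\le M'}H_m/m^2\le8\sum_jw_j/m_j$.
\end{proof}

\section{Zero-chain functions with a prescribed profile}\label{S:family}
In this section $L=1$ and $\mu=q\le1/16$.

\begin{oframed}\noindent\textbf{A penalized chain.}
Given $0<\eta\le\theta$ and $n\in\mathbb N$, set $\rho=1-\theta-\eta$, $u_i=q\rho^{2i}$ and $x_*=-\sum_{i<n}\rho^ie_i$. For $\alpha$ in $\Delta:=\{\alpha\in\R^n_+:\sum_i\alpha_i\le1\}$ define
\[
\tau_i(\alpha)=1-\sum_{k<i}\alpha_k\quad(0\le i\le n),\qquad v(\alpha)=\sum_{i<n}\rho^i\Big(\theta\alpha_i-q\sum_{k\le i}\alpha_k\Big)e_i .
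\]
For a continuous convex $\Omega:\Delta\to[0,\infty)$ with $\Omega(0)=0$, let
\[
f_\Omega(y)=\frac q2\|y-x_*\|^2+\max_{\alpha\in\Delta}\big\{J_y(\alpha)-\Omega(\alpha)\big\},\qquad J_y(\alpha)=\ip{y-x_*}{v(\alpha)}-\frac{\|v(\alpha)\|^2}{2(1-q)} .
\]
\end{oframed}

For $\eta=0$ and $\Omega=0$ this is, up to scale, the function that \cite{DT} builds from geometric sequences; see \cite{D26} for a closed form. Curvature of $\Omega$ lowers the eigenvalues of $\nabla^2f_\Omega$, but it tends to spread the maximizer over coordinates that should stay hidden. The next theorem gives conditions that reconcile the two effects. The \emph{truncation of $\alpha$ at $j$} is the point $\alpha'=(\alpha_0,\dots,\alpha_{j-1},\tau_j(\alpha),0,\dots,0)$.

\begin{theorem}\label{T:criterion}
Let $N<n$ and $\ell_m\ge2q$ for all $m$. Suppose that:
\begin{enumerate}
\item[(i)] For some $\eta'<\eta$, all $j<N$ and all $\alpha\in\Delta$, the truncation $\alpha'$ at $j$ satisfies
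\[
\Omega(\alpha')-\Omega(\alpha)\le\sum_{s=j}^{n-1}u_s\Big(\frac{\eta'}\theta+\frac{1-\alpha'_s}2\Big)\tau_{s+1}(\alpha).
\]
\item[(ii)] For every $\bar\alpha\in\Delta$ and $m\le n$ there is a set $B$ of fewer than $m$ indices such that $\Omega(\alpha)-\frac{8h_m}q\sum_{i\notin B}u_i\alpha_i^2$ is convex on a neighborhood of $\bar\alpha$ in $\Delta$.
\end{enumerate}
Let $f^\epsilon$ be the convolution of $f_\Omega$ with an even $C^\infty$ probability density supported in the ball of radius $\epsilon$. For small $\epsilon$, $f^\epsilon$ belongs to $\F(\R^n)$, is a zero-chain of length $N$, and has its minimizer within $\epsilon/q$ of $x_*$.
\end{theorem}

\begin{proof}
The linear map $v$ is triangular and invertible. So the maximizer $\alpha(y)$ is unique, and the maximum $\phi(y)$ is convex with $(1-q)$-Lipschitz gradient $v(\alpha(y))$. In particular $\alpha(y)$ is Lipschitz in $y$. Since $\phi\ge0=\phi(x_*)$, the point $x_*$ minimizes $f_\Omega$. Thus $\|\nabla f^\epsilon(x_*)\|\le\epsilon$, which gives the last claim.

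\emph{The zero-chain property.} Let $y\in\mathcal E_j$ with $j<N$, and regard $J_y$ as a concave function of $\tau_1,\dots,\tau_n$, using $v_i=\rho^i(\theta(\tau_i-\tau_{i+1})-q(1-\tau_{i+1}))$. Truncation at $j$ sets $\tau_{j+1},\dots,\tau_n$ to zero. At $\alpha'$ we have $\partial J_y/\partial v_s=\rho^s(1-\theta\alpha'_s)/(1-q)$ for $s\ge j$, and therefore
\[
-\frac{\partial J_y}{\partial\tau_{s+1}}(\alpha')\ge\frac{\theta\rho^{2s}}{1-q}\big[(1-\theta)(1-\theta\alpha_s')-\rho^2\big]\ge u_s\Big(\frac\eta\theta+\frac{1-\alpha_s'}2\Big).
\]
The last step holds because the bracket equals $\eta(2-2\theta-\eta)+\theta(1-\theta)(1-\alpha'_s)$. By concavity and (i), truncation increases $J_y-\Omega$ by at least $u_j(\eta-\eta')\tau_{j+1}(\alpha)/\theta$. Moving $y$ by $\epsilon$ changes this increase by $O(\epsilon\tau_{j+1}(\alpha))$, uniformly in $y$ and $\alpha$. So for small $\epsilon$, every $y$ within $\epsilon$ of $\mathcal E_j$ has $\tau_{j+1}(\alpha(y))=0$. For such $y$ and $i>j$ we get $v_i=-q\rho^i$ and $\partial_if_\Omega(y)=qy_i$. As the density is even, $\partial_if^\epsilon=0$ on $\mathcal E_j$.

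\emph{The profile.} Fix $m$. Take $\bar\alpha$ and $B$ as in (ii), and let $\Pi$ project onto the orthogonal complement of $\{v(e_i):i\in B\}$. With $\beta_i=\sqrt{u_i}\,\alpha_i$ we have $v_i=\beta_i-\theta\sum_{k\le i}\rho^{i-k}\beta_k$, so $\|v\|\le2\|\beta\|$. It follows that $\|\Pi v(\alpha)\|^2\le4\sum_{i\notin B}u_i\alpha_i^2$ on $\R^n$. Hence
\[
\frac{\|v(\alpha)\|^2}{2(1-q)}+\Omega(\alpha)-\frac12\|v(\alpha)\|_{H}^2,\qquad H:=\frac{I}{1-q}+\frac{4h_m}q\Pi,
\]
is convex on a convex neighborhood of $\bar\alpha$. If $\alpha(y)$ and $\alpha(y')$ lie in this neighborhood, their optimality gives $\ip{y-y'}{\nabla\phi(y)-\nabla\phi(y')}\ge\|\nabla\phi(y)-\nabla\phi(y')\|_H^2$. By Cauchy--Schwarz, this inner product is then at most $\|y-y'\|_{H^{-1}}^2$.

The neighborhoods cover the compact set $\Delta$. So for small $\epsilon$, every ball of radius $2\epsilon$ is mapped by $\alpha(\cdot)$ into one of them, and $\phi-\frac12\|\cdot\|^2_{H^{-1}}$ is concave on that ball. At its center $qI\preceq\nabla^2f^\epsilon\preceq qI+H^{-1}$. Since $|B|<m$ and
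\[
\frac1{\ell_m-q}-\frac1{1-q}=\frac{1-\ell_m}{(\ell_m-q)(1-q)}\le\frac{4(1-\ell_m)}{\ell_m}=\frac{4h_m}q,
\]
we conclude that $\lambda_m(\nabla^2f^\epsilon)\le\ell_m$.
\end{proof}

\section{Bounds on the minimax error}
\subsection{The lower bound}

\begin{theorem}\label{T:lower}
There are absolute constants $C_0\ge9$ and $q_0>0$ such that, if $q\le q_0$ and \eqref{E:A} holds, then $S\le\sqrt q/\log_2^2\kappa$ and
\[
\X(N)\ge\big(1-\sqrt q-2000(S+q^2)\big)^N\qquad\text{for all }N.
\]
The bound remains valid when the class is restricted to $C^\infty$ functions.
\end{theorem}

The proof, in Appendix~\ref{A:lower}, constructs a penalty that meets the conditions of Theorem~\ref{T:criterion}. It divides the coordinates into windows and switches on curvature in a window only when enough of the mass of $\alpha$ lies beyond it. The switch has geometrically growing weights, so that almost all of its cost is absorbed by the term $(1-\alpha'_s)/2$ in (i), which does not affect the rate.

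\subsection{A matching method}

\begin{theorem}\label{T:upper}
There are absolute constants $0<c_0\le1/2$ and $q_0>0$ such that, for $q\le q_0$ and every profile,
\[
\X(N)\le\kappa\,\Big(1-\sqrt q-c_0\min\big\{\sqrt q,\ S(c_0\sqrt\kappa)\big\}\Big)^N\qquad\text{for all }N.
\]
\end{theorem}

We use the scaling and notation of Section~\ref{S:conj}, with $q$ small. A call at $x$ yields $s=\nabla\varphi(x)$ and $w=x-qs$, which satisfy $s\in\partial\chi(w)$. It also yields the values $\Theta(s)=\ip xs-\varphi(x)-\frac q2\|s\|^2$ and $\chi(w)=\ip ws-\Theta(s)$. At $x_*$ we have $w_*=-s_*=x_*/(1-q)$.

A \emph{cut} is a pair $(\sigma,\vartheta)$ with $\vartheta\ge\Theta(\sigma)$. A \emph{state} consists of a cut and a point $y$ at which $\chi$ is known. Its center and potential are
\[
z=\tfrac12(y-\sigma),\qquad V=\chi(y)+\vartheta+\|z\|^2 .
\]
Fenchel's inequality gives $V\ge\|z-y\|^2=\|z+\sigma\|^2$. The subgradient inequalities at $w_*$ and $s_*$ give $\chi(y)+\vartheta\ge\|w_*\|^2-2\ip{w_*}z$. Therefore
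\begin{equation}\label{E:dist}
\|z-w_*\|,\ \|z-y\|\le\sqrt V,\qquad \|y-w_*\|,\ \|\sigma+w_*\|\le2\sqrt V .
\end{equation}
Thus $V$ is a computable error certificate, in the spirit of \cite{BLS,DFR}.

Fix $0\le\delta\le\theta$ and set
\[
t=\theta+\delta,\qquad b=2t-q,\qquad r=1-b=(1-\theta)^2-2\delta,\qquad \xi=\frac{2tr}{1-t}.
\]
Note that $\theta\le b\le4\theta$ and $0<\xi\le4\theta$. From a given state we query $x=(1-q)y+\xi(z-y)$, obtain $(w,s)$, and write
\[
p=z-y,\qquad g=s+y,\qquad E=\chi(y)-\chi(w)-\ip s{y-w}\ge0 .
\]
For $\iota\in\{0,1\}$ and $\beta\in[0,1]$, let $V(\iota,\beta)$ be the potential of the state with point $y+\iota(w-y)$ and cut $(1-\beta)(\sigma,\vartheta)+\beta(s,\Theta(s))$.

\begin{lemma}\label{L:step}
\begin{enumerate}
\item[(a)] $V(1,b)\le rV+3\theta\delta\|g\|^2$, and the center $z^+$ of that state satisfies $\|z^+-z+tg\|\le2t\sqrt V$.
\item[(b)] Let $\theta\|g\|^2\ge1024V$. If $\xi\ip gp-E\le q\|g\|^2/2$, then $V(1,0)\le rV$. Otherwise $V(0,\theta/8)\le rV$.
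\end{enumerate}
\end{lemma}
\begin{proof}
We have $w-y=\xi p-qg=:d$ and $\sigma=-y-2p$. Substituting,
\[
V(\iota,\beta)=(1-\beta)(V-\|p\|^2)+\beta E+\iota(\ip gd-E)+\big\|(1-\beta)p+\tfrac12(\iota d-\beta g)\big\|^2,
\]
where the vector in the last term is the new center minus $y$.

(a) This vector is $r'p-tg$ with $r'=r/(1-t)$, and $0\le1-r'\le2t$. As $\xi=2tr'$, the cross terms cancel:
\[
V(1,b)=rV-rE+(r'^2-r)\|p\|^2+(t^2-q)\|g\|^2 .
\]
Here $r'^2\le r$ because $r\le(1-t)^2$, and $t^2-q\le3\theta\delta$.

(b) Let $\Gamma=q\|g\|^2\ge1024\theta V$. For small $q$ we have $\ip pd+\|d\|^2/4\le5\theta V+\Gamma/4$. In the first case,
\[
V(1,0)=V+\xi\ip gp-E-\Gamma+\ip pd+\|d\|^2/4\le V-\Gamma/4+5\theta V .
\]
In the second case $\ip gp\ge(\Gamma/2+E)/(4\theta)$, so for $\beta=\theta/8$,
\[
V(0,\beta)\le V+\beta E-\tfrac\beta2\ip gp+\tfrac14\beta^2\|g\|^2\le V-\Gamma/256 .
\]
Both bounds are at most $(1-4\theta)V\le rV$.
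\end{proof}

For $\delta=0$, the update in (a) is the Triple Momentum Method. Taking $\delta>0$ improves the contraction and leaves an error term to be paid for. If the recent vectors $s$ span few directions, we pay by reweighting old cuts. If they span many, we pay by Lemma~\ref{L:jensen}. To treat both cases together we reward the soft rank
\[
F(X):=\tr\big(X(I+X)^{-1}\big),\qquad X\succeq0,
\]
much as volumetric cutting-plane methods use a determinant \cite{Vai,OG}.

\begin{oframed}\noindent\textbf{One phase.}
The input is a state with point $y_0$, cut $(s_0,\vartheta_0)$ and potential $V_0>0$. Set
\[
T=\lfloor1/(8\theta)\rfloor,\qquad G=64\sqrt{V_0/\theta},\qquad\gamma=2^{34}\delta V_0,\qquad y=y_0,\qquad a_0=0 .
\]
For a probability vector $\pi$ on the stored cuts, let $V(y,\pi)$ be the potential of the state with point $y$ and cut $\sum\pi_i(s_i,\vartheta_i)$. Put
\[
X(\pi)=\frac1b\sum_i\pi_ia_ia_i^\top,\qquad W(y,\pi)=V(y,\pi)-\gamma F(X(\pi)).
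\]
For $i=1,\dots,T$:
\begin{enumerate}
\item Choose $\pi$ minimizing $W(y,\cdot)$, query from this state, and store $(s_i,\vartheta_i)=(s,\Theta(s))$.
\item If $\theta\|g\|^2\le2048V_0$, set $a_i=(s+y_0)/G$ and replace $y$ by $w$. Otherwise set $a_i=0$, and replace $y$ by $w$ exactly when $\xi\ip gp-E\le q\|g\|^2/2$.
\end{enumerate}
Minimize $W(y,\cdot)$ once more and return the resulting state. If $F(X(\pi))>2^{-36}T$, first lower the value $\vartheta$ of its cut by $\gamma T$.
\end{oframed}

\begin{lemma}\label{L:phase}
Let $\delta=2c_0\min\{\theta,S(c_0/\theta)\}$, with $c_0$ and $q$ small enough. Then a phase returns a valid state, whose potential is at most $((1-\theta)^2-\delta)^TV_0$.
\end{lemma}

The proof is given in Appendix~\ref{A:phase}.

\begin{proof}[Proof of Theorem~\ref{T:upper}]
The case $N=0$ is trivial. A call at the origin gives the state with point $w$ and cut $(s,\Theta(s))$. Its potential is $\|w+s\|^2/4=\|\nabla f(0)\|^2/(4\mu^2)\le\kappa^2/4$. Run as many complete phases as the budget allows, stopping if $V=0$, and output $(1-q)z$. Unless $V=0$, the phases use at least $N-T$ calls. Since $((1-\theta)^2-\delta)^T\ge r^T\ge1/2$, \eqref{E:dist} bounds the error by $\kappa((1-\theta)^2-\delta)^{N/2}\le\kappa(1-\theta-\delta/2)^N$.
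\end{proof}

\subsection{Consequences}
Below, $q$ is small enough for both theorems, and $c,C$ denote positive absolute constants.

\begin{corollary}\label{C:match}
Suppose that \eqref{E:A} holds and that $\ell_m=\ell_M\le L/2$ for all $m\ge M$, where $M\le c_0\sqrt\kappa/2$. Then, for all $N$,
\[
(1-\sqrt q-CS)^N\le\X(N)\le\kappa\,(1-\sqrt q-cS)^N .
\]
In particular, suppose that the only added constraint is $\lambda_k(\nabla^2f)\le\ell$, with $k\le c_0\sqrt\kappa/2$ and $C_0L\log_2^4\kappa/k^2\le\ell\le L/2$. Then these bounds hold with $\mu/(k\ell)$ in place of $S$.
\end{corollary}
\begin{proof}
We have $q^2\le q/M\le h_M/M\le S\le\theta$. Also $S\le2S(2M)$, because $\sum_{m>2M}m^{-2}\le1/(2M)\le\sum_{M\le m<2M}m^{-2}$. Apply Theorems~\ref{T:lower} and~\ref{T:upper}. In the special case, $S=h_k\sum_{m\ge k}m^{-2}$ lies between $\mu/(2k\ell)$ and $2\mu/(k\ell)$.
\end{proof}

\begin{corollary}\label{C:threshold}
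Let $\ell_m=\max\{2\mu,\ L\min(1,K^2/m^2)\}$.
\begin{enumerate}
\item If $1\le K\le c\kappa^{1/4}$, then $\X(N)\le\kappa\,\big(1-(1+c/K^2)\sqrt q\,\big)^N$.
\item If $\sqrt{C_0}\log_2^2\kappa\le K\le\kappa$, then $\X(N)\ge\big(1-(1+C/K)\sqrt q\,\big)^N$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $m\le c_0/\theta$ we have $h_m\ge qm^2/K^2-q$. So $S(c_0/\theta)\ge q(\lfloor c_0/\theta\rfloor/K^2-2)\ge c_0\theta/(4K^2)$ when $1\le K^2\le c_0/(8\theta)$, and Theorem~\ref{T:upper} gives the first claim. For the second, splitting the sum at $m=\lceil K/\theta\rceil$ shows that
\begin{equation}\label{E:S}
h_m\le\min\{1/2,\ qm^2/K^2\}\ \text{ for all }m\quad\Longrightarrow\quad S\le3\theta/K .
\end{equation}
Now apply Theorem~\ref{T:lower}.
\end{proof}

\section{Conclusion}
The exponent of Drori and Taylor remains asymptotically exact on a far smaller class than the one for which it was proved, namely for Hessian eigenvalues decaying like $m^{-2}$ up to a logarithmic factor. It cannot be extended to the decay $L/m^2$ itself. Under the assumptions of Corollary~\ref{C:match}, the value of the spectral information is known up to a constant, the optimal rate being
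\[
1-\sqrt{\mu/L}-\Theta\Big(\sum_{m\ge1}\frac1{m^2}\Big(\frac\mu{\ell_m}-\frac\mu L\Big)\Big).
\]
We have not determined the constant in the second term, nor its order when \eqref{E:A} fails or when the indices beyond $\sqrt\kappa$ dominate $S$. The method is meant to certify the lower bound. It stores about $\sqrt\kappa$ vectors and its constants are impractical, so a usable version would be of interest.

\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{T:lower}}\label{A:lower}
We use the notation of Section~\ref{S:family}, with $\Lambda=\log_2\kappa$, $\eta=2000(S+q^2)$, and $\tau_i:=0$ for $i>n$. The constant $C_0$ is large and $q$ is small. By \eqref{E:A}, the hypothesis of the elementary estimate \eqref{E:S} holds with $K=\sqrt{C_0}\Lambda^2$. So $S\le3\theta/(\sqrt{C_0}\Lambda^2)$ and $\eta\le\theta$. Take $n$ so large that $\rho^{2(n-N)}\le\theta$.

We construct $\Omega$ satisfying (i) and (ii). Theorem~\ref{T:criterion} and Lemma~\ref{L:resist}, with $\epsilon\to0$, then give $\X(N)^2\ge(\rho^{2N}-\rho^{2n})/(1-\rho^{2n})$. Letting $n\to\infty$ proves the theorem.

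\subsection{The penalty}
Call $k\in\{1,2,4,8,\dots\}$ a \emph{level} if $k\le q^{-3}$ and $h_{4k}>0$. There are at most $4\Lambda$ levels. For each of them set
\[
A=A_k=\frac{32h_{4k}}{qk},\qquad\zeta=\zeta_k=\min\Big\{1,\frac1{16\Lambda A}\Big\},\qquad D=D_k=\lceil\Lambda/\zeta\rceil\le2\Lambda+16\Lambda^2A .
\]
As $h_{4k}/k\le8\sum_{4k\le m<8k}h_m/m^2$, we have
\begin{equation}\label{E:budget}
\sum_kA_k\le\frac{256S}q\le\frac{768}{\sqrt{C_0}\Lambda^2\theta},\qquad\sum_k2\zeta_kA_k\le\frac12 .
\end{equation}
By \eqref{E:A}, each level has $k\ge\sqrt{C_0}\Lambda^2/4$ and $A\le512k/(C_0\Lambda^4)$. Together with \eqref{E:budget} this gives
\begin{equation}\label{E:D}
7\Lambda D\le k,\qquad D\le1/(16\theta).
\end{equation}
Let $d_x=d_0(1+\zeta)^x$ for $0\le x<D$, with $d_0$ chosen so that $\sum_xd_x=A$. Since $(1+\zeta)^D\ge2^{\zeta D}\ge\kappa$,
\begin{equation}\label{E:d}
d_0\le\theta A,\qquad d_x=d_0+\zeta\sum_{x'<x}d_{x'}\le\theta A+\zeta A .
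\end{equation}
Let $\psi(a)=A(a-ka^2/2)$ on $[0,1/k]$, continued as a constant. This function is concave and $0\le\psi(a)\le Aa$. For $e=D-1,2D-1,\dots$, let $I_e$ be the \emph{window} $\{e-D+1,\dots,e\}\cap\{0,\dots,n-1\}$, and define
\[
P_e(\alpha)=\sum_{i\in I_e}\psi(\alpha_i),\qquad Q_e(\alpha)=\sum_{x<D}d_x\tau_{e+x+1}(\alpha),
\]
\[
\Omega_k(\alpha)=A\sum_iu_i\alpha_i-\sum_eu_{e+D}\min\{P_e(\alpha),Q_e(\alpha)\}.
\]
To handle very small coordinates, let $\Omega_0(\alpha)=q^{-3/2}\sum_iu_i\int_0^{\alpha_i}\min(a,q^3)\,da$. Each of these functions is continuous, convex, nonnegative, and zero at the origin. We take $\Omega=\Omega_0+\sum_k\Omega_k$.

\subsection{Condition (i)}
Let $\alpha'$ be the truncation of $\alpha$ at $j<N$, and write $\tau_i=\tau_i(\alpha)$. Passing from $\alpha$ to $\alpha'$ increases $\Omega_0$ by at most $q^{3/2}u_j\tau_{j+1}$. It increases the linear part of $\Omega_k$ by
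\[
A\sum_{s=j}^{n-1}(u_s-u_{s+1})\tau_{s+1}+Au_n\tau_n\le5\theta A\sum_{s=j}^{n-1}u_s\tau_{s+1},
\]
because $1-\rho^2\le4\theta$ and $u_n\le\theta u_j$. For each window we claim that
\begin{equation}\label{E:window}
\min\{P_e,Q_e\}(\alpha)-\min\{P_e,Q_e\}(\alpha')\le\sum_{s\ge j,\ e\le s<e+D}\big(\theta A+2\zeta A(1-\alpha_s')\big)\tau_{s+1},
\end{equation}
where terms with $s\ge n$ are zero.

Suppose first that $P_e(\alpha')<Q_e(\alpha')$. Then $Q_e(\alpha')>0$, which forces $e<j$. So $P_e(\alpha')=P_e(\alpha)$ and the left side is at most zero.

Otherwise the left side is at most $Q_e(\alpha)-Q_e(\alpha')=\sum d_{s-e}\tau_{s+1}$, summed over the same $s$. For $s>j$ we have $\alpha'_s=0$, and \eqref{E:d} bounds the coefficient. It also does so for $s=j=e$. In the remaining case $e<s=j<e+D$,
\[
\tau_j\sum_{x<j-e}d_x\le Q_e(\alpha')\le P_e(\alpha')\le A(1-\tau_j).
\]
As the sum is also at most $A$, it is at most $2A(1-\tau_j)=2A(1-\alpha_j')$. Now \eqref{E:d} gives $d_{j-e}\le\theta A+2\zeta A(1-\alpha'_j)$, which proves \eqref{E:window}.

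At a given level, each $s$ occurs in \eqref{E:window} for at most one window, and there $u_{e+D}\le u_s$. Summing over the levels and using \eqref{E:budget}, we obtain (i) with $\eta'=q^2+6q\sum_kA_k\le q^2+1536S<\eta$.

\subsection{Condition (ii)}
Fix $\bar\alpha$ and $m$ with $h_m>0$, so that $m\ge3$. Since all terms of $\Omega$ are convex, it is enough to supply, near $\bar\alpha$, a separable term of curvature at least $16h_mu_i/q$ for all but $m-1$ coordinates $i$. If $\bar\alpha_i<q^3$, then $\Omega_0$ does this, as $q^{-3/2}\ge8/q$. That settles the case $m>q^{-3}$.

Otherwise choose the level $k$ with $2k<m\le4k$. Call a window \emph{bad} if $P_e(\bar\alpha)\ge Q_e(\bar\alpha)$. If $i$ lies in a window that is not bad and $\bar\alpha_i<1/k$, then near $\bar\alpha$ the function $\Omega_k$ contains the term $-u_{e+D}\psi(\alpha_i)$. By \eqref{E:D}, $u_{e+D}\ge\rho^{4D}u_i\ge u_i/2$. So this term has curvature at least $Aku_i/2\ge16h_mu_i/q$.

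It remains to count the other coordinates. At most $k$ have $\bar\alpha_i\ge1/k$. A bad window starting at index $a$ satisfies $A(\tau_a-\tau_{e+1})\ge P_e\ge Q_e\ge A\tau_{e+D}$ at $\bar\alpha$, and hence $\tau_a\ge2\tau_{a+2D}$. If it contains a coordinate with $\bar\alpha_i\ge q^3$, then $\tau_a\ge q^3$. Counting even and odd windows separately, there are at most $2(3\Lambda+1)\le7\Lambda$ such windows. By \eqref{E:D}, the total is at most $k+7\Lambda D\le2k<m$. \qed

\section{Proof of Lemma~\ref{L:phase}}\label{A:phase}
Take $c_0\le2^{-51}$, so that $\delta\le2^{-50}\theta$ and $\gamma\le2^{-16}\theta V_0$. For small $q$ we have $1/16\le bT\le1/2$. The function $F$ is monotone, is bounded by the rank, and satisfies $F(rX)\ge rF(X)$. With $B=(I+X)^{-1}$, the Sherman--Morrison formula gives
\begin{equation}\label{E:SM}
F(X+aa^\top)-F(X)=\frac{\|Ba\|^2}{1+\ip a{Ba}}\le\min\{1,\|a\|^2\}.
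\end{equation}

\subsection{One call}
Let $W_i$ be the minimum of $W(y,\cdot)$ after $i$ calls, so $W_0=V_0$. We show by induction that
\begin{equation}\label{E:W}
W_i\le rW_{i-1}+\delta V_0/4 .
\end{equation}
Let $\pi$, $V$ and $X$ refer to the state from which call $i$ is made. The induction hypothesis gives $V\le W_{i-1}+\gamma T\le2V_0$. Then by \eqref{E:dist},
\begin{equation}\label{E:near}
\|y-y_0\|,\ \|\sigma+y_0\|\le5\sqrt{V_0}.
\end{equation}
Hence $a:=a_i$ has norm at most one, as do the earlier $a_j$. It suffices to exhibit weights that achieve \eqref{E:W}.

If $\theta\|g\|^2>2048V_0$, use the update of Lemma~\ref{L:step}(b). The new matrix is $X$ or $(1-\theta/8)X$, and both dominate $rX$. So $W_i\le rW_{i-1}$.

Otherwise, the weights $(r\pi,b)$ give the matrix $rX+aa^\top$, and Lemma~\ref{L:step}(a) gives
\begin{equation}\label{E:base}
V(1,b)-\gamma rF(X)\le rW_{i-1}+3\theta\delta\|g\|^2 .
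\end{equation}
This proves \eqref{E:W} if $\theta\|g\|^2\le V_0/16$. In the remaining range, $\|a\|\ge2^{-9}$ by \eqref{E:near}, and the last term of \eqref{E:base} is at most $6144\,\delta V_0$. We show that $W_i$ lies below the left side of \eqref{E:base} by at least this amount. Put
\[
\omega=Ba,\qquad\nu=\ip a{X\omega}=\|a\|^2-\ip a{Ba},
\]
and note that $\|\omega\|\le1$, $\ip\omega{X\omega}\le\nu\le1$ and $\|X\omega\|^2\le\nu$.

\paragraph{Case 1: $\nu\le\|a\|^2/2$.} Then $\ip a{(I+rX)^{-1}a}\ge\|a\|^2/2$, so \eqref{E:SM} gives $F(rX+aa^\top)\ge rF(X)+\|a\|^2/8$. The gain is at least $2^{-21}\gamma=8192\,\delta V_0$.

\paragraph{Case 2: $\nu>\|a\|^2/2\ge2^{-19}$.} Let $\bar a=\sum\pi_ja_j$ and $\dot\pi_j=-\pi_j\ip{a_j-\bar a}\omega$. Then $\pi+\epsilon\dot\pi$ is a probability vector for $|\epsilon|\le1/2$. Write $\dot\sigma=\sum\dot\pi_js_j$, $\dot\vartheta=\sum\dot\pi_j\vartheta_j$, $\dot X=X(\dot\pi)$ and $Z=B^{1/2}\dot XB^{1/2}$. Optimality of $\pi$ gives
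\begin{equation}\label{E:opt}
\dot\vartheta-\ip z{\dot\sigma}=\gamma\tr(BZ).
\end{equation}

We first bound $Z$. Let $\tilde a_j=B^{1/2}a_j$, so that $\|\tilde a_j\|\le1$ and $\sum_j\frac{\pi_j}b\tilde a_j\tilde a_j^\top=B^{1/2}XB^{1/2}\preceq I$. For a symmetric $Y$ of unit Frobenius norm, Cauchy--Schwarz gives
\[
\Big(\sum_j\frac{\pi_j}b\ip{a_j}\omega\ip{\tilde a_j}{Y\tilde a_j}\Big)^2\le\ip\omega{X\omega}\sum_j\frac{\pi_j}b\|Y\tilde a_j\|^2\le1 .
\]
The rest of $Z$ is $\ip{\bar a}\omega B^{1/2}XB^{1/2}$. Its Frobenius norm is at most $\sqrt{bT}\le1$, because $\ip{\bar a}\omega^2\le b\nu$ and $X$ has rank at most $T$. Thus $\|Z\|_F\le2$. Fix $\epsilon=1/16$. From $(I+\epsilon Z)^{-1}=I-\epsilon Z+\epsilon^2Z(I+\epsilon Z)^{-1}Z$ we get
\begin{equation}\label{E:F}
F(X+\epsilon\dot X)\ge F(X)+\epsilon\tr(BZ)-1 .
\end{equation}

Next, a direct computation gives $\dot\sigma=-GbX\omega+\ip{\bar a}\omega(\sigma+y_0)$. By \eqref{E:near}, the second term has norm at most $5\sqrt{b\nu V_0}\le\frac5{64}Gb\sqrt\nu$, so $\|\dot\sigma\|\le2Gb\sqrt\nu$. By Lemma~\ref{L:step}(a) and \eqref{E:near}, $\|z^+-z+tGa\|\le8t\sqrt{V_0}$. Using $\|a\|\le\sqrt{2\nu}$, for small $q$ we obtain
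\[
\ip{z^+-z}{\dot\sigma}\ge tbG^2\nu\Big(1-\frac{5\sqrt2}{64}-\frac{\sqrt\theta}{4\sqrt\nu}\Big)\ge\tfrac12tbG^2\nu .
\]

Now use the weights $(r(\pi+\epsilon\dot\pi),b)$. Their potential is
\[
V(1,b)+r\epsilon\big(\dot\vartheta-\ip{z^+}{\dot\sigma}\big)+\tfrac14r^2\epsilon^2\|\dot\sigma\|^2,
\]
and their soft rank is at least $rF(X+\epsilon\dot X)$. By \eqref{E:opt} and \eqref{E:F}, the terms in $\tr(BZ)$ cancel. As $r\ge1/2$ and $b\le2t$, the gain is at least
\[
r\epsilon\ip{z^+-z}{\dot\sigma}-\tfrac14\epsilon^2\|\dot\sigma\|^2-\gamma\ge\frac{tbG^2\nu}{128}-\gamma\ge2^{-14}\theta V_0-\gamma\ge6144\,\delta V_0 .
\]
This completes the proof of \eqref{E:W}.

\subsection{The end of the phase}
Let $\varepsilon=2^{-36}$, and let $\pi$ and $X$ now be the final weights and matrix. If $F(X)\le\varepsilon T$, the returned potential is at most $W_T+\gamma\varepsilon T=W_T+T\delta V_0/4$. Otherwise it is $W_T+\gamma F(X)-\gamma T\le W_T$. By \eqref{E:W} and $r^{T-1}\ge1/2$, in both cases it is at most
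\[
(r^T+T\delta/2)V_0\le(r+\delta)^TV_0=((1-\theta)^2-\delta)^TV_0 .
\]

It remains to check that the lowered pair is still a cut when $F(X)>\varepsilon T$. We use restricted invertibility in the form proved by Spielman and Srivastava \cite{SS}: if $v_1,\dots,v_{n}\in\R^k$ satisfy $\sum v_iv_i^\top=I$, then there is a set $J$ of $\lfloor k/4\rfloor$ indices with $\|\sum_{J}x_iv_i\|^2\ge\frac k{4n}\|x\|^2$ for all $x\in\R^J$.

The coefficients $\pi_i/b$ in $X$ sum to at most $16T$. Discard those below $\varepsilon/4$, and the at most $\varepsilon T/4$ that exceed $64/\varepsilon$. By \eqref{E:SM}, the remaining sum has soft rank at least $\varepsilon T/2$. Its rank is at most $T$, so it has at least $\varepsilon T/4$ eigenvalues that are at least $\varepsilon/4$. Therefore $\sum a_ia_i^\top$, over the remaining indices, has $k\ge\varepsilon T/4$ eigenvalues that are at least $\varepsilon^2/256$.

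Project these $a_i$ onto the corresponding eigenspace, multiply by the inverse square root of that matrix, and apply the quoted theorem. This yields a set $J$ with $|J|\ge\lfloor\varepsilon T/16\rfloor$ such that
\[
\pi_i\ge\frac{\varepsilon b}4\quad(i\in J),\qquad\Big\|\sum_Jx_ia_i\Big\|^2\ge2^{-12}\varepsilon^3\|x\|^2 .
\]
In particular $a_i\ne0$ on $J$, so $\sum_Jx_is_i=G\sum_Jx_ia_i$ whenever $\sum x_i=0$. Split off from $\pi$ the uniform weight $\varepsilon b/4$ on $J$. Convexity and Lemma~\ref{L:jensen} then give, for an absolute constant $c>0$,
\[
\sum_i\pi_i\vartheta_i-\Theta\Big(\sum_i\pi_is_i\Big)\ge\frac{\varepsilon b|J|}4\cdot\frac{2^{-12}\varepsilon^3G^2}{512}\,S(|J|/4)\ge c\,TV_0\,S(c/\theta).
\]
For $c_0\le2^{-35}c$ the right side is at least $\gamma T$, as required. \qed

\begin{thebibliography}{99}\small
\bibitem{AL} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.} 48, 1986.
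\bibitem{BLS} S.~Bubeck, Y.~T.~Lee and M.~Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.
\bibitem{CDHS} Y.~Carmon, J.~C.~Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{DSJ} N.~Doikov, S.~U.~Stich and M.~Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.
\bibitem{D26} Y.~Drori. Exact oracle complexity for function-value suboptimality under weighted initial conditions. arXiv:2609.33360, 2026.
\bibitem{DT} Y.~Drori and A.~Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity} 68, 2022. arXiv:2101.09740.
\bibitem{DFR} D.~Drusvyatskiy, M.~Fazel and S.~Roy. An optimal first order method based on optimal quadratic averaging. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{BSLS} J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant and H.~Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. arXiv:2111.03137, 2021.
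\bibitem{Liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
\bibitem{Nem} A.~S.~Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem{OG} M.~Obozov and A.~Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
\bibitem{SS} D.~A.~Spielman and N.~Srivastava. An elementary proof of the restricted invertibility theorem. \emph{Israel J. Math.} 190, 2012.
\bibitem{ITEM} A.~Taylor and Y.~Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Math. Program.} 199, 2023.
\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161, 2017.
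\bibitem{Vai} P.~M.~Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.} 73, 1996.
\bibitem{TMM} B.~Van~Scoy, R.~A.~Freeman and K.~M.~Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. \emph{IEEE Control Syst. Lett.} 2, 2018.
\end{thebibliography}
\end{document}
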